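# Unimodal Posteriors with Minimax Contraction in High-Dimensional Grouped Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike-and-slab posteriors contract at optimal rates but can have spurious local modes. The Bayesian group lasso has a unimodal posterior but can contract slowly. We show that one prior can avoid both defects when there are many more groups than observations. Consider a generalized linear model with a concave log-likelihood, $n$ observations, and $G\ge 2n+2$ groups of size $m$. We give an explicit continuous prior under which all highest posterior density regions are connected for every data set, and all local modes are global for almost every design. Suppose further that the design is sub-Gaussian, the model satisfies a mild growth condition, the signal has bounded norm and $s$ nonzero groups, $G\gg n\log G$, and $n\gg s(m+\log G)$. Then the mode and the posterior both attain squared error $s(m+\log G)/n$ without knowledge of $s$. This rate is minimax when $\log(G/s)\asymp\log G$. In that regime we also find the price of star unimodality, which requires the density to decrease along every ray from its mode. In linear, logistic and probit regression, suppose this property is required, with an accurate mode, for all signals with at most $k$ nonzero groups, where $s\le k\ll n/(m+\log G)$. The best squared contraction rate over all priors is then $s(m+\log G)/n+k/G$, and our prior attains it.

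**Keywords:** generalized linear model, group sparsity, local mode, posterior contraction, spike-and-slab, star unimodality.

## 1 Introduction

### 1.1 Motivation

In a grouped generalized linear model (GLM), each of $n$ independent responses $y_i$ comes with a covariate vector $x_i\in\mathbb R^p$. The coordinates are divided into $G$ groups, which we take to have a common size $m$, so that $p=Gm$. Up to a term free of the parameter, the log-likelihood is

$$
\ell_n(\beta)=\sum_{i=1}^n \ell(y_i,x_i^\top\beta),\qquad \ell(y,\eta)=y\,\xi(\eta)-b(\xi(\eta)). \tag{1.1}
$$

Here $b$ is the cumulant function, $\xi$ is determined by the link, and $\beta=(\beta_1^\top,\dots,\beta_G^\top)^\top$. Only a few of the groups $\beta_g\in\mathbb R^m$ are expected to be nonzero. Taking $m=1$ gives the ordinary sparse GLM.

Bai [2] asks for a single prior that delivers both an accurate sparse maximum *a posteriori* (MAP) estimator and a posterior that contracts at the same rate. For the spike-and-slab group lasso (SSGL) prior [3], that paper obtains a contraction rate and the existence of one accurate local mode. However, an optimization algorithm may return any local mode. The distinction matters: for the hyperparameters used in that theory, the origin is itself a local mode (see Section 3.3).

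The Bayesian group lasso has the opposite defect. Its posterior is log-concave and its mode is accurate, but its posterior can contract far more slowly than its mode [2, 5, 7].

This raises a basic question. *Must a posterior that contracts optimally over sparse vectors have spurious modes?* We study it in the regime of [2], where $G$ is much larger than $n$. The answer turns out to be yes for the usual hierarchical priors and no in general.

### 1.2 Related work and our contributions

Posterior contraction in sparse GLMs is studied in [1, 12], and recent work adds selection consistency and Bernstein–von Mises theorems [14, 15]. In the linear model, the sharp group-sparse contraction rate is obtained in [9]. These results concern where the posterior puts its mass, and they do not control its local modes.

The closest works are [2] and Ročková and George [19], which treat a mode and the posterior under one continuous prior. The former concerns one local mode and the latter the global mode. Loh and Wainwright [16] control all stationary points for penalties with bounded concavity, but they do not study the associated posteriors. We are not aware of a published sparsity prior whose posterior is shown both to contract at the minimax rate and to have no spurious modes.

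Our contributions are as follows.

1. We introduce the *flat-spike group lasso* (FSGL) prior. If the log-likelihood is concave and $G\ge2n+2$, its highest posterior density regions are connected for all data. For almost every design, all its local modes are global. The posterior is star-unimodal whenever the group lasso estimate lies in a prescribed ball (Theorem 1).

2. Under the assumptions of Section 3.2, which include a sub-Gaussian design, a signal of bounded norm and $G\gg n\log G$, the mode and the posterior adaptively attain squared error $s(m+\log G)/n$. The sparsity and the group size need only satisfy $s(m+\log G)=o(n)$ (Theorems 2 and 4).

3. In linear, logistic and probit regression in the same regime, priors with conditionally i.i.d., radially decreasing groups cannot do this. If the posterior of such a prior adapts at this rate, it has a local mode near zero whatever the bounded signal (Theorem 3).

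4. We prove a lower bound for arbitrary priors. In those three models, star unimodality about an accurate mode for all $k$-group signals forces a squared posterior radius of order at least $k/G$. The FSGL matches this bound (Theorem 5 and Corollary 2).

Several ingredients are borrowed. Trimmed sums of norms are used as penalties in [4]. The reduction to solutions with few active groups is standard for the lasso [20], and our dimension count follows an idea used for low-rank semidefinite programs [6]. The group lasso bound in Theorem 2 is of a known type [17, 18], and we prove it by the small-ball method [13]. The contraction proof uses the testing method of [10]. The lower bound resembles the packing arguments of differential privacy [11].

Section 2 defines the prior, Section 3 treats its modes, and Section 4 treats the full posterior. The proofs are in the Appendix.

### 1.3 Notation and preliminaries

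We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\beta\|_{2,1}=\sum_g\|\beta_g\|$. For a set $S$ of groups, $\beta_S$ is the corresponding subvector. The design is $X=(X_1,\dots,X_G)\in\mathbb R^{n\times p}$ and the response vector is $Y$. We put

$$
\tau=m+\log G .
$$

Dots denote derivatives in $\eta$. The symbols $\mathbb E_\eta$, $\mathbb E_\beta$ and $\mathbb E_0$ denote expectation under the linear predictor $\eta$, the parameter $\beta$, and the true parameter $\beta_0$. The positive constants $c$ and $C$ may change from line to line.

Throughout, $\ell(y,\cdot)$ is twice continuously differentiable, concave and bounded above for each possible response $y$. This covers Gaussian, logistic and Poisson regression. It also covers non-canonical models such as probit regression and negative binomial or gamma regression with the log link. Dispersion parameters are known. Except in Theorem 5 and Remark 2, we assume $G\ge2n+2$.

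## 2 Prior specification and Bayesian estimation

### 2.1 Flat-spike group lasso

Let $\Lambda$ be the group lasso prior, with density proportional to $e^{-\lambda\|\beta\|_{2,1}}$. Under $\Lambda$, the norms $\|\beta_g\|$ are independent gamma variables with shape $m$ and rate $\lambda$. Let $F_j$ be the gamma distribution function with shape $(G-j)m$ and rate $\lambda$. It is the distribution function of $\|\beta_{S^c}\|_{2,1}$ when $|S|=j$.

Fix $\theta\in(0,1)$ and $\rho>0$, and put $K=2n+1$. Define

$$
U(\beta)=\min_{|S|\le K}\theta^{-|S|}F_{|S|}\big(\|\beta_{S^c}\|_{2,1}\big),\qquad q=\theta^{-K}F_K(\rho).
$$

For each size $|S|$, the best $S$ consists of the largest groups, so $U$ is computed by one sort. Let $h(u)=\min\{1,(2-u)_+\}$. The FSGL prior has density

$$
\pi(\beta)\ \propto\ e^{-\lambda\|\beta\|_{2,1}}\,h\big(U(\beta)/q\big). \tag{2.1}
$$

It is proper, continuous and exchangeable over the groups, and it does not depend on the data.

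To interpret (2.1), define for $a\ge1$ and $|S|\le K$ the convex cylinder

$$
T_S(a)=\big\{\beta:\ F_{|S|}(\|\beta_{S^c}\|_{2,1})\le aq\,\theta^{|S|}\big\}.
$$

Since $\theta^{-j}F_j(\rho)$ increases with $j$,

$$
\{U\le aq\}=\bigcup_{|S|\le K}T_S(a),\qquad \{\|\beta\|_{2,1}\le\rho\}\subset T_S(a)\ \text{ for every } S. \tag{2.2}
$$

Apart from the smoothing by $h$, the FSGL is therefore $\Lambda$ conditioned on a union of cylinders. Within $T_S(a)$, the groups in $S$ have a Laplace slab. The other groups form a spike, which is created by a constraint on their total norm and carries no extra penalty inside that constraint.

Two features make the construction work. First, $\Lambda(T_S(a))=aq\theta^{|S|}$ whenever $aq\le1$. Larger models are thus penalized through the width of their cylinders, while the height of the density is unchanged. Second, the ball $\{\|\beta\|_{2,1}\le\rho\}$ can contain every plausible signal, although a typical point of it has Euclidean norm of order only $\rho/\sqrt G$.

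### 2.2 Bayesian estimation

The posterior density is

$$
\pi(\beta\mid Y)\ \propto\ e^{Q(\beta)}\,h\big(U(\beta)/q\big),\qquad Q(\beta)=\ell_n(\beta)-\lambda\|\beta\|_{2,1}. \tag{2.3}
$$

The function $Q$ is concave and tends to $-\infty$ at infinity. Its maximizers are the *group lasso solutions* [21].

A *local mode* is a local maximizer of $\pi(\cdot\mid Y)$, not necessarily strict, at which the density is positive. A *highest posterior density* (HPD) region is a set $\{\pi(\cdot\mid Y)\ge u\}$ with $u>0$. The posterior is *star-unimodal about* $z$ if its density is nonincreasing along every ray from $z$ [8]. Equivalently, every nonempty HPD region is star-shaped about $z$.

## 3 Characterization of the MAP estimator

### 3.1 Absence of spurious modes

Our first theorem is deterministic. It requires no sparsity, no eigenvalue condition and no correctly specified model.

**Theorem 1 (shape of the FSGL posterior).** *Let $G\ge2n+2$, $\lambda>0$, $\rho>0$ and $\theta\in(0,1)$.*

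*(i) For every $(X,Y)$, some group lasso solution with at most $n$ nonzero groups is a global mode, and every global mode is a group lasso solution. Every HPD region is path-connected.*

*(ii) For Lebesgue-almost every $X$ and for all $Y$, every local mode is a global mode.*

*(iii) For every $(X,Y)$, if a group lasso solution $\hat\beta$ satisfies $\|\hat\beta\|_{2,1}\le\rho$, then the posterior is star-unimodal about $\hat\beta$, and every local mode is a group lasso solution.*

*Proof.* Appendix A.1. ∎

In particular, a global MAP estimator is obtained from one convex program.

### 3.2 Convergence rate of the MAP estimator

We now let $n\to\infty$, with $G$, $m$ and $s$ depending on $n$. The response family and the constants $\kappa,B>0$ are fixed. Let $\Theta(s)$ be the set of vectors with at most $s$ nonzero groups and Euclidean norm at most $B$. We assume the following.

- **(A1)** $n\log G=o(G)$, $s\ge1$, and $s\tau=o(n)$.
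- **(A2)** The $x_i$ are i.i.d., and for every unit vector $v$, $\ \mathbb E(x_i^\top v)^2\ge1/\kappa$ and $\mathbb E\exp\{(x_i^\top v)^2/\kappa\}\le2$.
- **(A3)** The function $\xi$ is twice continuously differentiable, $\xi'>0$, $\ddot\ell<0$, and $\xi'(\eta)+\mathbb E_\eta y^8\le\kappa e^{\kappa|\eta|}$ for all $\eta$.
- **(A4)** The data follow (1.1) with parameter $\beta_0\in\Theta(s)$.

All the models named in Section 1.3 satisfy (A3). We use the hyperparameters

$$
\lambda=A\sqrt{n\tau},\qquad \theta=e^{-m}G^{-2},\qquad 1\le\rho=o(\sqrt G), \tag{3.1}
$$

where $A\ge1$ is a sufficiently large constant depending only on $\kappa$ and $B$.

**Theorem 2 (convergence rate of every local MAP estimator).** *Assume (A1)–(A4) and (3.1). There is a constant $M$ such that, with probability tending to one uniformly over $\Theta(s)$, every group lasso solution, and hence every global mode, satisfies*

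$$
\|\hat\beta-\beta_0\|^2\le M\,\frac{s(m+\log G)}{n},\qquad \|\hat\beta\|_{2,1}\le3\|\beta_0\|_{2,1}. \tag{3.2}
$$

*The same holds for every local mode if $x_i$ has a Lebesgue density or if $\rho\ge3\|\beta_0\|_{2,1}$. In the latter case, the posterior is also star-unimodal about each of its modes on this event.*

*Proof.* Appendix A.2. ∎

**Remark 1.** The rate in (3.2) is minimax over $\Theta(s)$ whenever $\log(G/s)\asymp\log G$ (Lemma B4). This holds, for example, if $G\ge n^{1+\delta}$ for a fixed $\delta>0$. The theory in [2] requires $s=o(\sqrt n/\log G)$ and at most logarithmic group sizes, and (A1) removes both restrictions. On the other hand, [2] treats fixed designs, unequal group sizes and growing signals, so the two sets of assumptions are not nested.

### 3.3 Comparison with hierarchical priors

Most continuous shrinkage priors have the form

$$
\pi(\beta)=\int\prod_{g=1}^G f_\vartheta(\|\beta_g\|)\,d\nu(\vartheta),\qquad f_\vartheta\ \text{nonincreasing}. \tag{3.3}
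$$

This class contains the SSGL with arbitrary hyperpriors. It also contains all Gaussian scale mixtures whose local scales are i.i.d. given global parameters. If $\pi(0)=\infty$, the origin is a posterior mode for every data set, so we consider finite continuous densities.

Fix $L\ge1$ and suppose that $\ddot\ell\ge-L$, as in Gaussian, logistic and probit regression. Call a data set *regular* if

$$
\|X\|_{\rm op}^2\le Lp,\qquad \max_g\|X_g\|_{\rm op}^2\le Ln,\qquad \sum_{i=1}^n\Big\{\sup_\eta\ell(y_i,\eta)-\ell(y_i,0)\Big\}\le Ln .
$$

In these three models, under (A1)–(A4) and for $L$ large enough, the data are regular with probability tending to one. The first two conditions follow from the usual net bounds for sub-Gaussian matrices. The sum in the third condition equals $n\log2$ in the two binary models and a constant multiple of $\|Y\|^2$ in the Gaussian model.

**Theorem 3 (contraction forces a spurious mode).** *Suppose that $\ddot\ell\ge-L$, and let $\pi$ be a continuous prior density of the form (3.3). Put $C_*=12e^4$. Suppose that $\Pi(\|\beta\|\le r\mid Y)\ge1/2$ for one regular data set, where*

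$$
r\le\frac{1}{6C_*L^2}\min\Big\{1,\frac{m\sqrt G}{n}\Big\}.
$$

*Then for every regular data set, the posterior has a local mode of norm at most $C_*r$.*

*Proof.* Appendix A.3. ∎

Under (A1), $\sqrt{\tau/n}$ is of smaller order than $\min\{1,m\sqrt G/n\}$. So if the posterior under (3.3) contracts at $\beta_0=0$ at the rate for one nonzero group, it has a local mode of norm $o(1)$ for all regular data, including data generated by a signal of norm $B$. If $G\ge n^2$, mere posterior consistency at zero has the same consequence.

For the SSGL with the theoretical hyperparameters of [2], the spurious mode can be seen directly. The slope of the penalty at zero is of larger order than $G^2$, while $\max_g\|\nabla_g\ell_n(0)\|=O(n)$ on regular data. Theorem 3 shows that retuning the prior or adding hyperpriors cannot remove the problem while preserving adaptive contraction.

## 4 Characterization of the full posterior

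### 4.1 Posterior contraction rate

The FSGL shares its mode with the Bayesian group lasso, but its posterior concentrates like a spike-and-slab posterior.

**Theorem 4 (posterior contraction under FSGL).** *Assume (A1)–(A4) and (3.1), and put*

$$
\epsilon_n^2=\frac{s(m+\log G)}{n}+\frac{\rho^2}{G}.
$$

*There is a constant $M$ such that, uniformly over $\beta_0\in\Theta(s)$,*

$$
\mathbb E_0\,\Pi\big(\|\beta-\beta_0\|>M\epsilon_n\mid Y\big)\to0
$$

*and*

$$
\mathbb E_0\,\Pi\big(\#\{g:\|\beta_g\|^2>\tau/n\}>Mn\epsilon_n^2/\tau\mid Y\big)\to0 .
$$

*Proof.* Appendix B.1. ∎

**Corollary 1 (adaptation).** *Assume (A1)–(A4), and use (3.1) with $\rho=\sqrt{G\tau/n}$. The prior does not depend on $s$, and the global modes and the posterior both attain the squared rate $s\tau/n$. If $x_i$ has a density, then almost surely every local mode is global. If $9B^2s\le G\tau/n$, the posterior is star-unimodal with probability tending to one. This last condition holds for all large $n$ when $G\ge(n/\tau)^2$.*

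*Proof.* We have $\rho^2/G=\tau/n$ and $\|\beta_0\|_{2,1}\le B\sqrt s$. Apply Theorems 1, 2 and 4. The last sentence follows from $s=o(n/\tau)$. ∎

### 4.2 The price of star unimodality

To obtain star unimodality for all signals in $\Theta(k)$, we take $\rho$ of order $\sqrt k$. This adds $k/G$ to the squared rate. The next theorem shows that no prior can avoid this term. It assumes no symmetry, independence or smoothness of the prior.

**Theorem 5 (lower bound for arbitrary priors).** *Let $n,G,m\ge1$, $1\le k\le G$ and $R,H>0$, and let $\pi$ be any prior density. Let $\mathcal D$ be the collection of data sets for which*

$$
\|\nabla\ell_n(\beta)\|\le Hp/R\quad\text{whenever }\|\beta\|\le2R .
$$

*Suppose that for each $\beta_0$ with $k$ nonzero groups and $\|\beta_0\|=R$, there is a data set in $\mathcal D$ whose posterior is star-unimodal about a point within distance $R/4$ of $\beta_0$. Then for every data set in $\mathcal D$ and every $\beta_*$ with $\|\beta_*\|\le R$,*

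$$
\Pi\Big(\|\beta-\beta_*\|\le c_H R\sqrt{k/G}\ \Big|\ Y\Big)\le2e^{-p/32},\qquad c_H=\frac{1}{256(12H+2)}.
$$

*Proof.* Appendix B.2. ∎

Call a sequence of data-independent priors *$k$-unimodal* if, with probability tending to one uniformly over $\beta_0\in\Theta(k)$, the posterior is star-unimodal about a point within distance $B/4$ of $\beta_0$.

**Corollary 2 (optimal rate for star-unimodal posteriors).** *Consider Gaussian, logistic or probit regression under (A1)–(A4). Let $s\le k$, $k\tau=o(n)$ and $\log(G/s)\asymp\log G$, and put*

$$
r_n^2=\frac{s(m+\log G)}{n}+\frac kG .
$$

*The FSGL prior (3.1) with $\rho=\max\{1,3B\sqrt k\}$ is $k$-unimodal and satisfies*

$$
\sup_{\beta_0\in\Theta(s)}\mathbb E_0\,\Pi(\|\beta-\beta_0\|>Mr_n\mid Y)\to0 \tag{4.1}
$$

*for some constant $M$. If $M$ is a sufficiently small positive constant, no $k$-unimodal sequence of priors satisfies (4.1).*

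*Proof.* Appendix B.3. ∎

Under these conditions, a $k$-unimodal prior can therefore be minimax over $\Theta(s)$ exactly when $k/s=O(G\tau/n)$. By Corollary 1, connectedness of the HPD regions carries no such restriction.

**Remark 2.** The range of adaptation comes from having many more parameters than observations. Consider the Gaussian model under (A2) with $p\le n$ and $p\to\infty$, and take $R=\sqrt{p/n}$. For $\|\beta_0\|\le R$ and all $\|\beta\|\le2R$, with probability tending to one,

$$
\|\nabla\ell_n(\beta)\|\le C\|X^\top(Y-X\beta_0)\|+CR\|X\|_{\rm op}^2\le C\sqrt{np}=Cp/R .
$$

The unimodality hypothesis of Theorem 5 then forces a squared posterior radius of order at least $km/n$, even when $\beta_0=0$.

**Remark 3.** Our results concern the joint density and the rate of contraction. They do not imply that marginal posteriors are unimodal, that a Markov chain mixes rapidly, or that credible sets have nominal frequentist coverage.

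## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 1

For a point $\beta$, choose a set $S$ attaining the minimum in $U(\beta)$, and define the closed convex set

$$
\mathcal C_\beta=\{\beta':\|\beta'_{S^c}\|_{2,1}\le\|\beta_{S^c}\|_{2,1}\}.
$$

On $\mathcal C_\beta$ we have $U\le U(\beta)$. Also, $U$ vanishes at every vector with at most $K$ nonzero groups.

*Step 1 (sparse maximizers).* Among the maximizers of $Q$ on $\mathcal C_\beta$, let $\beta'$ have the fewest nonzero groups. Suppose it has more than $n+1$. Then there are numbers $a_g$, indexed by these groups and not all zero, such that

$$
\sum_g a_gX_g\beta'_g=0,\qquad \sum_{g\notin S}a_g\|\beta'_g\|=0 .
$$

Replace $\beta'_g$ by $(1+ta_g)\beta'_g$. As long as all the factors are nonnegative, the new point lies in $\mathcal C_\beta$, the likelihood is unchanged, and $Q$ is affine in $t$. By optimality, $Q$ is constant in $t$. Moving $t$ until a factor vanishes contradicts the choice of $\beta'$. So $\beta'$ has at most $n+1$ nonzero groups.

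Without the constraint, the same argument gives a group lasso solution $\tilde\beta$ with at most $n$ nonzero groups.

*Step 2 (part (i)).* The expression $e^Qh(U/q)$ in (2.3) is at most $e^{\max Q}$, with equality at $\tilde\beta$. This proves the claims about global modes.

Now let $\beta$ belong to an HPD region. On the segment from $\beta$ to $\beta'$, we have $Q\ge Q(\beta)$ and $U\le U(\beta)$. On the segment from $\beta'$ to $\tilde\beta$, we have $Q\ge Q(\beta)$ and $U=0$, because at most $2n+1$ groups are nonzero. Both segments lie in the HPD region, which is therefore path-connected.

*Step 3 (part (ii)).* Let $\beta$ be a local mode. Since $U\le U(\beta)$ on $\mathcal C_\beta$, it is a local maximizer of $Q$ on $\mathcal C_\beta$, and hence a global one. Put $v=(\dot\ell(y_i,x_i^\top\beta))_{i\le n}$. The Karush–Kuhn–Tucker conditions give $\alpha\ge0$ such that

$$
\|X_g^\top v\|=\lambda+\alpha\,1\{g\notin S\}\quad\text{whenever }\beta_g\ne0. \tag{A.1}
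$$

Indeed, Slater's condition holds if $\beta_{S^c}\neq0$, and otherwise we may take $\alpha=0$.

Fix $S$ and a set $I$ of $n+2$ groups. Write $X_g=d_gZ_g$, where $d_g>0$ and $Z_g$ has unit Frobenius norm. If the equations in (A.1) have a solution $(v,\alpha)$ for all $g\in I$, then $(d_g)_{g\in I}$ lies in the image of

$$
(v,\alpha)\mapsto\Big(\frac{\lambda+\alpha\,1\{g\notin S\}}{\|Z_g^\top v\|}\Big)_{g\in I}.
$$

For fixed $(Z_g)$, this is a smooth map from an open subset of $\mathbb R^{n+1}$ into $\mathbb R^{n+2}$, so its image is null. By Fubini's theorem and a finite union over $(S,I)$, there is a null set of designs, not depending on $Y$, outside which every local mode has at most $n+1$ nonzero groups.

For such a mode $\beta$, we have $U=0$ on the segment from $\beta$ to $\tilde\beta$. If $Q(\beta)<Q(\tilde\beta)$, concavity gives points of higher density arbitrarily close to $\beta$. Hence $\beta$ is a global mode.

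*Step 4 (part (iii)).* Given $\beta$, let $a=\max\{1,U(\beta)/q\}$. By (2.2), some convex set $T_S(a)$ contains both $\beta$ and $\hat\beta$. Every point $\beta''$ between them therefore satisfies

$$
h(U(\beta'')/q)\ge h(a)=h(U(\beta)/q).
$$

Concavity gives $Q(\beta'')\ge Q(\beta)$, which proves star unimodality. If $\beta$ is not a group lasso solution, the inequality for $Q$ is strict for all $\beta''\neq\beta$, so $\beta$ is not a local mode. ∎

### A.2 Proof of Theorem 2

Let $S_0$ be a set of $s$ groups containing the support of $\beta_0$. By (A2) and the Paley–Zygmund inequality, there are constants $c_0,c_1\in(0,1/2)$ and $C_1$ such that, for every unit vector $v$,

$$
P(|x^\top v|\ge2c_1)\ge2c_0,\qquad P(|x^\top\beta_0|>C_1)\le c_0/2. \tag{A.2}
$$

*Step 1 (the score).* Let $e_i=\dot\ell(y_i,x_i^\top\beta_0)$ and $\zeta=\nabla\ell_n(\beta_0)=\sum_ie_ix_i$. Then $\mathbb E(e_i\mid x_i)=0$, and $\mathbb Ee_i^8\le C$ by (A2) and (A3). In particular, $\sum_ie_i^4\le Cn$ with probability tending to one.

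Fix a unit vector $v$. Put $a_i=x_i^\top v$, $t=\sqrt{\tau/n}\to0$, $Z_i=te_ia_i$ and $\omega(z)=\min\{z^2,|z|\}$. For all real $z$ we have $e^{z-\omega(z)}\le1+z+z^2$. Hence, for large $n$,

$$
\mathbb Ee^{Z_i-\omega(Z_i)}\le1+Ct^2,\qquad \mathbb Ee^{\omega(ta_i^2)}\le1+t^2\,\mathbb E\big(a_i^4e^{ta_i^2}\big)\le1+Ct^2 .
$$

Since $|e_ia_i|\le\max\{e_i^2,a_i^2\}$, we have $\omega(Z_i)\le t^2e_i^4+\omega(ta_i^2)$. The Cauchy–Schwarz inequality gives

$$
\mathbb E\exp\Big\{\tfrac12\sum_i(Z_i-t^2e_i^4)\Big\}\le e^{C\tau}.
$$

It follows that $P(\zeta^\top v>\lambda/4,\ \sum_ie_i^4\le Cn)\le\exp(-A\tau/8+C\tau)$. Take $1/2$-nets of the unit spheres of the $G$ groups, with at most $G5^m\le e^{2\tau}$ points in total. For $A$ large, a union bound shows that with probability tending to one,

$$
\max_g\|\zeta_g\|\le\lambda/2. \tag{A.3}
$$

*Step 2 (curvature).* Define

$$
D(\Delta)=\ell_n(\beta_0)+\zeta^\top\Delta-\ell_n(\beta_0+\Delta).
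$$

By concavity, this is a sum of $n$ nonnegative terms, each nondecreasing along rays.

Let $\gamma(y)=\min_{|\eta|\le C_1+1}\{-\ddot\ell(y,\eta)\}>0$. The response densities with $|\eta|\le C_1$ are bounded by a constant times the sum of the densities at $\pm C_1$. So there is a constant $\gamma_0>0$ for which

$$
I_i=1\{|x_i^\top\beta_0|\le C_1,\ \gamma(y_i)\ge\gamma_0\}
$$

has mean at least $1-c_0$. Let $\chi(u)=\min\{1,(|u|/c_1-1)_+\}$. By (A.2), $\mathbb E\,I_i\chi(x_i^\top v)\ge c_0$ for unit $v$.

Let $V=\{v:\|v\|=1,\ \|v\|_{2,1}\le4\sqrt s\}$, and let $\sigma_i$ be independent random signs. Symmetrization, the contraction principle and the nets of Step 1 give

$$
\mathbb E\sup_{v\in V}\Big|\sum_i\big\{I_i\chi(x_i^\top v)-\mathbb E\,I_i\chi(x_i^\top v)\big\}\Big|\le C\sqrt s\ \mathbb E\max_g\Big\|\sum_i\sigma_ix_{ig}\Big\|\le C\sqrt{sn\tau}=o(n).
$$

Thus, with probability tending to one, every $v\in V$ has at least $c_0n/2$ indices with $I_i=1$ and $|x_i^\top v|\ge c_1$. For $0\le r\le1$, each such index contributes at least $\gamma_0c_1^2r^2/2$ to $D(rv)$. Therefore

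$$
D(rv)\ge cnr^2\qquad(v\in V,\ 0\le r\le1). \tag{A.4}
$$

*Step 3 (conclusion).* Assume (A.3) and (A.4), and let $\hat\beta$ maximize $Q$. Choose $\beta_0+\Delta$ on the segment from $\beta_0$ to $\hat\beta$ with $\|\Delta\|=r=\min\{1,\|\hat\beta-\beta_0\|\}$. Concavity gives $Q(\beta_0+\Delta)\ge Q(\beta_0)$, so

$$
0\le D(\Delta)\le\tfrac32\lambda\|\Delta_{S_0}\|_{2,1}-\tfrac12\lambda\|\Delta_{S_0^c}\|_{2,1}.
$$

Hence $\|\Delta\|_{2,1}\le4\sqrt s\,r$, and (A.4) yields $cnr^2\le\frac32\lambda\sqrt s\,r$. Thus $r^2\le Ms\tau/n<1$ for large $n$, which is the first bound in (3.2). The second follows from

$$
\lambda\big(\|\hat\beta\|_{2,1}-\|\beta_0\|_{2,1}\big)\le\zeta^\top(\hat\beta-\beta_0)\le\tfrac\lambda2\big(\|\hat\beta\|_{2,1}+\|\beta_0\|_{2,1}\big).
$$

The remaining claims follow from Theorem 1. ∎

### A.3 Proof of Theorem 3

The bound $\ddot\ell\ge-L$ implies $\dot\ell(y,\eta)^2\le2L\{\sup_u\ell(y,u)-\ell(y,\eta)\}$. On a regular data set, this gives

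$$
\sum_i\dot\ell(y_i,x_i^\top\beta)^2\le2L^2n\quad\text{whenever }\ell_n(\beta)\ge\ell_n(0). \tag{A.5}
$$

Using (A.5) at $\beta=0$ and $n\le p$, we obtain for all $\beta$

$$
\|\nabla\ell_n(\beta)\|\le\|X\|_{\rm op}\big(L\sqrt{2n}+L\|X\|_{\rm op}\|\beta\|\big)\le L^2p\,(2+\|\beta\|). \tag{A.6}
$$

Since $C_*r\le1/(6L^2)$, the oscillation of $\ell_n$ on the ball of radius $C_*r$ is at most $p$.

*Step 1 (the prior falls steeply near zero).* Let $t=C_*r/\sqrt G$ and $\mathcal B=\{\max_g\|\beta_g\|\le t\}$, and let $\mathcal B_r$ be the Euclidean ball of radius $r$. Both sets lie in the ball of radius $C_*r$. For the data set in the hypothesis, $\Pi(\mathcal B\mid Y)\le2\Pi(\mathcal B_r\mid Y)$. Since $\pi\le\pi(0)$,

$$
\operatorname{vol}(\mathcal B)\int f_\vartheta(t)^G\,d\nu\le\Pi(\mathcal B)\le2e^p\,\Pi(\mathcal B_r)\le2e^p\pi(0)\operatorname{vol}(\mathcal B_r).
$$

The set $\mathcal B$ contains a cube of side $2t/\sqrt m=2C_*r/\sqrt p$, and $\operatorname{vol}(\mathcal B_r)\le(6r/\sqrt p)^p$. Hence

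$$
\int f_\vartheta(t)^G\,d\nu\le2(3e/C_*)^p\pi(0).
$$

Call $\vartheta$ *steep* if $f_\vartheta(0)>e^{2m}f_\vartheta(t)$. At any $\beta$, the values of $\vartheta$ that are not steep contribute to $\pi(\beta)$ at most

$$
e^{2p}\int f_\vartheta(t)^G\,d\nu\le2(4e)^{-p}\pi(0)\le\tfrac12e^{-p}\pi(0). \tag{A.7}
$$

*Step 2 (a trapped mode).* Take any regular data set, and let $\beta^*$ maximize its posterior density over the compact set $\mathcal B$. Comparison with the origin gives $\pi(\beta^*)\ge e^{-p}\pi(0)>0$ and $\ell_n(\beta^*)\ge\ell_n(0)$. By (A.7), steep values of $\vartheta$ account for at least half of $\pi(\beta^*)$.

Suppose that $\|\beta^*_g\|=t$ for some $g$, and set this group to zero. The prior density is multiplied by at least $e^{2m}/2\ge e^m$. By (A.5), the log-likelihood decreases by at most

$$
L\sqrt{2n}\,\|X_g\|_{\rm op}\,t+\tfrac12L\|X_g\|_{\rm op}^2\,t^2\le2L^2nt\le m/3 .
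$$

This contradicts the choice of $\beta^*$. So $\beta^*$ is interior to $\mathcal B$, and it is a local mode of norm at most $C_*r$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4

We take $n$ large throughout. Note that $\epsilon_n\to0$ and $n\epsilon_n^2\ge\log G\to\infty$. Let $S_0$ be as in Appendix A.2, write $\Delta=\beta-\beta_0$, and define

$$
J(\beta)=\sum_{g\notin S_0}\min\{n\|\beta_g\|^2,\tau\},\qquad d\widetilde\Pi=q^{-1}h(U/q)\,d\Lambda .
$$

The measure $\widetilde\Pi$ is a multiple of the prior, so it gives the same posterior.

**Lemma B1 (prior bounds).** *We have*

$$
\widetilde\Pi\big(\|\Delta\|^2\le512\,\epsilon_n^2\big)\ge\exp\{-\lambda\|\beta_0\|_{2,1}-Cn\epsilon_n^2\}, \tag{B.1}
$$

$$
\int e^{J}\,d\widetilde\Pi\le e^{Cn\epsilon_n^2},\qquad \int \exp\big\{J+\lambda\|\beta_0\|_{2,1}-2\lambda\|\Delta_{S_0}\|_{2,1}\big\}\,d\widetilde\Pi\le e^{Cn\epsilon_n^2}. \tag{B.2}
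$$

*Proof. Step 1 (widths of the cylinders).* Put $u=\lambda\rho/p$. Since $\lambda\ge m$ and $\rho\ge1$, we have $u\ge1/G$. Also,

$$
u^2=A^2\,\frac{n\tau}{Gm^2}\,\frac{\rho^2}{G}\to0 .
$$

The gamma distribution function with shape $d$ and rate $\lambda$, evaluated at $r$, lies between $e^{-\lambda r}(\lambda r)^d/d!$ and $(\lambda r)^d/d!$. Because $K\log G=o(G)$,

$$
\frac{F_0(2\rho)}{F_K(\rho)}\ge2^pe^{-2up}u^{Km}=e^{(\log2-o(1))p},\qquad 2\theta^{-K}=e^{o(p)} .
$$

Thus $2q<F_0(2\rho)<1$. Since $F_0\le F_{|S|}$, it follows that $\|\beta_{S^c}\|_{2,1}\le2\rho$ on $T_S(2)$. Writing $\Lambda_{S,a}=\Lambda(\cdot\mid T_S(a))$, we also obtain

$$
\theta^s\Lambda_{S_0,1}\le\widetilde\Pi\le2\sum_{|S|\le K}\theta^{|S|}\Lambda_{S,2}. \tag{B.3}
$$

*Step 2 (comparison with a Laplace spike).* Let $a\in\{1,2\}$. Under $\Lambda_{S,a}$, the groups in $S$ are independent Laplace vectors with rate $\lambda$, and they are independent of $\beta_{S^c}$.

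Let $\Lambda'$ be the group lasso prior with rate $\lambda_0=p/(8\rho)$, and note that $\lambda_0\ge4\lambda$. Under both $\Lambda_{S,a}$ and $\Lambda'$, the density of $\beta_{S^c}$ depends only on the radius $\|\beta_{S^c}\|_{2,1}$. So the direction of $\beta_{S^c}$ is independent of the radius and has the same law under both measures.

The radius is at most $2\rho$ under $\Lambda_{S,a}$. Under $\Lambda'$ it is gamma with shape at least $p/2$ and mean at least $4\rho$, so it exceeds $2\rho$ with probability at least $1/2$. Consequently, for every $\Phi\ge0$ that is nondecreasing along rays,

$$
\int\Phi(\beta_{S^c})\,d\Lambda_{S,a}\le2\int\Phi(\beta_{S^c})\,d\Lambda'. \tag{B.4}
$$

*Step 3 (proof of (B.1)).* By (B.4), the mean of $\|\beta_{S_0^c}\|^2$ under $\Lambda_{S_0,1}$ is at most $2Gm(m+1)/\lambda_0^2\le256\rho^2/G$. The mean of $\|\beta_{S_0}\|^2$ is $sm(m+1)/\lambda^2\le2s\tau/n$. Translating $\beta_{S_0}$ by $\beta_{0,S_0}$ multiplies its density by at least $e^{-\lambda\|\beta_0\|_{2,1}}$.

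By Markov's inequality, independence and (B.3), the left side of (B.1) is at least $\frac14\theta^se^{-\lambda\|\beta_0\|_{2,1}}$. Finally, $\theta^s\ge e^{-2s\tau}$.

*Step 4 (proof of (B.2)).* The second integrand in (B.2) is a product over groups. We bound its integral under $\Lambda_{S,2}$, using (B.4) once for all the groups outside $S$.

- If $g\in S\cap S_0$, the factor has mean at most one. This follows from $\|\beta_{0g}\|-\|\beta_g\|-2\|\Delta_g\|\le-\|\Delta_g\|$.
- If $g\in S\setminus S_0$, the factor is at most $e^\tau$.
- If $g\in S_0\setminus S$, the factor is at most $e^{\lambda\|\beta_g\|}$. Its mean under $\Lambda'$ is $(1-\lambda/\lambda_0)^{-m}\le e^m$.
- If $g\notin S\cup S_0$, the factor is at most $e^{\Psi(\|\beta_g\|)}$, where $\Psi(t)=nt^2$ for $t\le\lambda/n$ and $\Psi(t)=2\lambda t-\lambda^2/n$ otherwise.

In the last case, $\Psi$ is increasing and convex, and $\Psi(t)\le\min\{nt^2,2\lambda t\}$. Under $\Lambda'$, the norm $\|\beta_g\|$ is distributed as $\sum_{j\le m}E_j/\lambda_0$, where the $E_j$ are independent standard exponentials. By convexity,

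$$
\Psi\Big(\sum_jE_j/\lambda_0\Big)\le\frac1m\sum_j\Psi(mE_j/\lambda_0)\le\sum_j\min\{nmE_j^2/\lambda_0^2,\ E_j/2\}.
$$

Using $e^z\le1+ze^z$ and $\mathbb E(E_j^2e^{E_j/2})=16$, the mean of this factor is at most $\exp(16nm^2/\lambda_0^2)=\exp(1024\,n\rho^2/G^2)$.

Since $\theta e^\tau=1/G$, the bound (B.3) shows that the integral is at most

$$
4\,(1+1/G)^G\exp\{sm+1024\,n\rho^2/G\}\le e^{Cn\epsilon_n^2}.
$$

The first bound in (B.2) follows in the same way, with the factors for $g\in S_0$ replaced by one. ∎

**Lemma B2 (evidence lower bound).** *Uniformly over $\Theta(s)$, the event*

$$
\mathcal E_n=\Big\{\int e^{\ell_n(\beta)-\ell_n(\beta_0)}\,d\widetilde\Pi\ge\exp\big(-\lambda\|\beta_0\|_{2,1}-Cn\epsilon_n^2\big)\Big\}
$$

*has probability tending to one for a suitable $C$.*

*Proof.* Let $\mu(\eta)=\mathbb E_\eta y$. Then $\dot\ell=(y-\mu)\xi'$ and $\mu'=\xi'\operatorname{Var}_\eta(y)$. Put $\eta_0=x^\top\beta_0$, $\eta=x^\top\beta$ and

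$$
Z_\beta=\ell(y,\eta_0)-\ell(y,\eta)=\int_{\eta_0}^{\eta}(\mu(u)-y)\,\xi'(u)\,du .
$$

By (A3), both $\mathbb E_0(Z_\beta\mid x)$ and $\mathbb E_0(Z_\beta^2\mid x)$ are at most $C(\eta-\eta_0)^2e^{C(|\eta|+|\eta_0|)}$. By (A2) and the Cauchy–Schwarz inequality,

$$
\mathbb E_0Z_\beta\le C\|\Delta\|^2,\qquad \mathbb E_0Z_\beta^2\le C\|\Delta\|^2\qquad(\|\Delta\|\le1). \tag{B.5}
$$

Let $\nu$ be the normalized restriction of $\widetilde\Pi$ to the ball in (B.1). Jensen's inequality gives

$$
\log\int e^{\ell_n(\beta)-\ell_n(\beta_0)}\,d\nu\ge-\sum_i\int Z_{\beta,i}\,d\nu .
$$

By (B.5), the sum has mean and variance at most $Cn\epsilon_n^2$. Chebyshev's inequality and (B.1) complete the proof. ∎

**Lemma B3 (tests).** *There are constants $\delta\in(0,1)$ and $c>0$ with the following property. For every $r\in[\epsilon_n/\delta,1]$, there is a test $\phi_r$ such that*

$$
\mathbb E_0\phi_r\le e^{-cnr^2},\qquad \mathbb E_\beta(1-\phi_r)\le e^{J(\beta)-cnr^2}\quad\text{whenever }\|\Delta\|\ge r .
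$$

*Proof.* Choose $y_*$ so that $w=1\{y>y_*\}$ is not almost surely constant, and put $W(\eta)=\mathbb E_\eta w$. The derivative $W'=\xi'\operatorname{Cov}_\eta(y,w)$ is positive, continuous and at most $Ce^{C|\eta|}$. Let $\psi$ denote truncation to $[-1,1]$.

Fix $\beta$ with $\|\Delta\|\ge r$. Put $v=\Delta/\|\Delta\|$, $\bar r=\min\{1,\|\Delta\|\}$ and $d(x)=W(x^\top\beta)-W(x^\top\beta_0)$. The bound on $W'$ and the inequality $|d|\le1$ give $\mathbb E\,d(x)^2\le C\bar r^2$.

Since $W$ is increasing, $d(x)\psi(x^\top v)\ge0$. This product is at least a constant times $\bar r$ on the event $\{|x^\top\beta_0|\le C_1,\ |x^\top v|\ge2c_1\}$, which has probability at least $c_0$ by (A.2). Hence $\mathbb E\,d(x)\psi(x^\top v)\ge c_2\bar r$ for a constant $c_2>0$. For $\delta$ small enough, the Cauchy–Schwarz inequality gives

$$
\mathbb E\,d(x)\psi(x^\top v')\ge c_2\bar r-C\delta\bar r\ge c_2r/2\quad\text{whenever }\|v'-v\|\le2\delta. \tag{B.6}
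$$

Let $j=s+\lfloor\delta^2nr^2/\tau\rfloor$, so that $j\tau\le2\delta^2nr^2$. The vectors in the unit ball with at most $j$ nonzero groups have a $\delta$-net $\mathcal N$ with at most $G^j(3/\delta)^{jm}$ points. For $\delta$ small enough,

$$
\log|\mathcal N|\le2\delta^2\log(3/\delta)\,nr^2\le c_2^2nr^2/64 .
$$

Define

$$
\phi_r=1\Big\{\max_{v'\in\mathcal N}\frac1n\sum_i\big(w_i-W(x_i^\top\beta_0)\big)\psi(x_i^\top v')\ge c_2r/4\Big\}.
$$

Hoeffding's inequality gives $\mathbb E_0\phi_r\le e^{-c_2^2nr^2/64}$.

Suppose that $J(\beta)\le\delta^2nr^2$. Delete from $v$ the groups $g\notin S_0$ with $n\|\beta_g\|^2<\tau$. This moves $v$ by at most $\delta$ and leaves at most $j$ nonzero groups. So (B.6) holds for some $v'\in\mathcal N$, and Hoeffding's inequality gives $\mathbb E_\beta(1-\phi_r)\le e^{-c_2^2nr^2/32}$.

If instead $J(\beta)>\delta^2nr^2$, the asserted bound is trivial provided that $c\le\delta^2$. Take $c=\min\{\delta^2,c_2^2/64\}$. ∎

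*Proof of Theorem 4.* Let $M_0\ge1/\delta$ be a large constant, and let $r$ range over the numbers $1,\frac12,\frac14,\dots$ that are at least $M_0\epsilon_n$. Put $\mathcal S_1=\{\|\Delta\|\ge1\}$, and put $\mathcal S_r=\{r\le\|\Delta\|<2r\}$ for $r<1$. These sets cover $\{\|\Delta\|\ge2M_0\epsilon_n\}$.

We have $\lambda\sqrt s\le An\epsilon_n$. For $r<1$, use the second bound in (B.2) with $\|\Delta_{S_0}\|_{2,1}\le2r\sqrt s$. For $r=1$, use the first bound with $\|\beta_0\|_{2,1}\le B\sqrt s$. In both cases,

$$
e^{\lambda\|\beta_0\|_{2,1}}\int_{\mathcal S_r}e^J\,d\widetilde\Pi\le e^{Cn\epsilon_nr}.
$$

By Lemmas B2 and B3 and Fubini's theorem,

$$
\begin{aligned}
\mathbb E_0\big[\Pi(\mathcal S_r\mid Y)1_{\mathcal E_n}\big]
&\le\mathbb E_0\phi_r+e^{\lambda\|\beta_0\|_{2,1}+Cn\epsilon_n^2}\int_{\mathcal S_r}\mathbb E_\beta(1-\phi_r)\,d\widetilde\Pi\\
&\le e^{-cnr^2}+e^{Cn\epsilon_nr-cnr^2}\le2e^{-cnr^2/2},
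\end{aligned}
$$

provided that $M_0$ is large enough. The sum over $r$ tends to zero, which proves the first claim.

For the second claim, (B.2) and Lemma B2 give

$$
\mathbb E_0\big[\Pi(\|\Delta\|\le2M_0\epsilon_n,\ J>M_1n\epsilon_n^2\mid Y)1_{\mathcal E_n}\big]\le e^{(C+4AM_0-M_1)n\epsilon_n^2},
$$

which tends to zero for a large constant $M_1$. The number of groups with $\|\beta_g\|^2>\tau/n$ is at most $s+J(\beta)/\tau$, and $s\le n\epsilon_n^2/\tau$. ∎

### B.2 Proof of Theorem 5

The idea is that the prior density cannot fall quickly as we move toward any of the assumed modes, and hence toward any average of them. These averages contain a large packing. A small ball therefore has exponentially many disjoint images, none of which has much less posterior mass.

Let $\mathcal Z$ be the set of modes supplied by the hypothesis. Each has norm at most $5R/4$.

*Step 1 (moving toward an average of modes).* Let $z\in\mathcal Z$, $\|\beta\|\le2R$ and $u\in[0,1]$. Apply star unimodality and the gradient bound for the data set that produced $z$. Since $\|z-\beta\|\le4R$,

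$$
\pi\big((1-u)\beta+uz\big)\ge e^{-4Hpu}\,\pi(\beta). \tag{B.7}
$$

This inequality involves only the prior, so it can be iterated with different modes. Let $z_1,\dots,z_N\in\mathcal Z$ have average $\bar z$, let $0<t\le1/2$, and define

$$
\beta^{(j)}=\frac{(1-t)\beta+(t/N)\sum_{i\le j}z_i}{1-t+jt/N},\qquad 0\le j\le N .
$$

Then $\beta^{(j)}=(1-u_j)\beta^{(j-1)}+u_jz_j$ with $0\le u_j\le2t/N$, and all these points have norm at most $2R$. Iterating (B.7) gives $\pi((1-t)\beta+t\bar z)\ge e^{-8Hpt}\pi(\beta)$. For any data set in $\mathcal D$, one more use of the gradient bound yields

$$
\pi\big((1-t)\beta+t\bar z\mid Y\big)\ge e^{-12Hpt}\,\pi(\beta\mid Y). \tag{B.8}
$$

*Step 2 (a packing of averages).* Take $N=\lfloor G/k\rfloor$ disjoint blocks of $k$ groups, and let $d=Nkm\ge p/2$. For $\sigma_j\in\{-1,1\}^{km}$, let $b_j(\sigma_j)$ equal $R\sigma_j/\sqrt{km}$ on block $j$ and zero elsewhere. Choose a mode $b_j(\sigma_j)+e_j(\sigma_j)\in\mathcal Z$ with $\|e_j(\sigma_j)\|\le R/4$. For $\sigma=(\sigma_1,\dots,\sigma_N)\in\{-1,1\}^d$, write the average of these $N$ modes as $\bar z(\sigma)=\bar b(\sigma)+\bar e(\sigma)$.

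If $\sigma$ is uniform, the $e_j(\sigma_j)$ are independent, so

$$
\mathbb E\|\bar e-\mathbb E\bar e\|^2\le R^2/(16N).
$$

At least half of the sign vectors therefore satisfy $\|\bar e-\mathbb E\bar e\|^2\le R^2/(8N)$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ points. Greedy selection gives at least $\frac12e^{d/8}\ge\frac12e^{p/16}$ of these sign vectors at mutual Hamming distance at least $d/4$.

For any two of them, $\|\bar b(\sigma)-\bar b(\sigma')\|\ge R/\sqrt N$. Hence

$$
\|\bar z(\sigma)-\bar z(\sigma')\|\ge\Big(1-\frac1{\sqrt2}\Big)\frac R{\sqrt N}\ge\frac R4\sqrt{\frac kG}=:\delta .
$$

*Step 3 (comparison of masses).* Let $t=1/\{32(12H+2)\}$, and let $\mathcal B$ be the ball about $\beta_*$ of radius $t\delta/2=c_HR\sqrt{k/G}$. It lies in the ball of radius $2R$. For the selected sign vectors, the sets $(1-t)\mathcal B+t\bar z(\sigma)$ are disjoint. By (B.8) and a change of variables, each has posterior mass at least

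$$
(1-t)^pe^{-12Hpt}\,\Pi(\mathcal B\mid Y)\ge e^{-p/32}\,\Pi(\mathcal B\mid Y).
$$

Their masses sum to at most one, so $\Pi(\mathcal B\mid Y)\le2e^{-p/32}$. ∎

### B.3 Proof of Corollary 2

We first record the usual minimax bound, which is proved for the linear model in [17].

**Lemma B4 (minimax lower bound).** *Assume (A1)–(A4) and $\log(G/s)\asymp\log G$. There is $c>0$ such that, for large $n$, every possibly randomized estimator $\check\beta$ satisfies*

$$
\sup_{\beta_0\in\Theta(s)}P_0\big(\|\check\beta-\beta_0\|^2>cs\tau/n\big)\ge1/2 .
$$

*Proof.* For $\delta\le\min\{B,1/2\}$, the set $\Theta(s)$ contains $e^{c's\tau}$ vectors of norm $\delta$ at mutual distance at least $c'\delta$, for a constant $c'>0$. If $m\ge\log G$, this follows from the Varshamov–Gilbert bound for sign vectors on $s$ fixed groups. Otherwise, apply its constant-weight version to vectors with one nonzero coordinate in each of $s$ groups.

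By (B.5), the Kullback–Leibler divergences between the corresponding $n$-sample laws are at most $Cn\delta^2$. Take $\delta^2$ to be a small multiple of $s\tau/n$ and apply Fano's inequality, noting that $s\tau\to\infty$. ∎

*Proof of Corollary 2.* Theorem 2, applied with $k$ in place of $s$, shows that the stated FSGL prior is $k$-unimodal. Theorem 4 gives (4.1).

Conversely, take any $k$-unimodal sequence. The data are regular with probability tending to one, uniformly over $\Theta(k)$. By (A.6), regular data sets belong to $\mathcal D$ with $R=B$ and $H=2L^2B(1+B)$. For large $n$, each $\beta_0\in\Theta(k)$ therefore produces, with positive probability, a data set in $\mathcal D$ whose posterior is star-unimodal about a point within distance $B/4$ of $\beta_0$. Theorem 5 now gives, uniformly over $\Theta(s)$,

$$
\mathbb E_0\,\Pi\big(\|\beta-\beta_0\|\le c_HB\sqrt{k/G}\mid Y\big)\to0 .
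$$

For small $M$, this rules out (4.1) along any subsequence on which $k/G\ge s\tau/n$. Along any subsequence on which $k/G<s\tau/n$, apply Lemma B4 to a single draw from the posterior. ∎
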